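# A direct proof of convergence for convex minimization with a fixed point constraint on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura proved that an anchored resolvent scheme converges strongly to the nearest point that both minimizes a proper lower semicontinuous convex function and is fixed by a nonexpansive mapping. His theorem assumes that such points exist, that the space is a Hadamard space with convex half-spaces, and that the resolvent parameters increase to infinity. We give a short, self-contained proof under the same assumptions. The optimal values of the subproblems are monotone and bounded, and one midpoint inequality then shows that the iterates form a Cauchy sequence.

*Key words and phrases.* Hadamard space, resolvent, nonexpansive mapping, strong convergence.

2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H09.

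## 1 Introduction

Let $f$ be a convex function on a Hadamard space $X$, and let $T\colon X\to X$ be nonexpansive. We are concerned with minimizing $f$ over the fixed point set $\operatorname{Fix}T$ when this set contains a global minimizer of $f$. One approach is to replace $\operatorname{Fix}T$ by an intersection of half-spaces, adding one at each step. Kimura obtained a $\Delta$-convergent scheme in this way in [5], and then the following strongly convergent one.

**Theorem 1.1** (Kimura [6, Theorem 3.3]). *Let $X$ be a Hadamard space in which all half-spaces $\{z\in X\mid d(v,z)\le d(w,z)\}$, $v,w\in X$, are convex. Assume that $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex, that $T\colon X\to X$ is nonexpansive, and that $S=\operatorname{argmin}_X f\cap\operatorname{Fix}T$ is nonempty. Take $0<\lambda_1\le\lambda_2\le\cdots$ with $\lambda_n\to\infty$. Given $u,x_1\in X$, put $f_1=f$ and*

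$$
\begin{aligned}
X_n&=\{z\in X\mid d(Tx_n,z)\le d(x_n,z)\},\\
f_{n+1}&=f_n+i_{X_n},\\
x_{n+1}&=R_{\lambda_{n+1}f_{n+1}}u
\end{aligned}
\tag{1}
$$

*for $n\in\mathbb N$. Then $x_n\to P_Su$.*

The only earlier proof known to us is the one in [6]. There, convergence comes from a theorem of Kimura and Shindo [7] on resolvents of a convergent sequence of functions. Checking its three hypotheses requires a limit function, a lemma on constrained minimizers, the $\Delta$-Mosco convergence of decreasing sets [4], the $\Delta$-closedness of closed convex sets, and the $\Delta$-lower semicontinuity of $f$.

In this note we prove Theorem 1.1 from the CAT(0) inequality and completeness. We use no $\Delta$-convergence, no convergence of sets or functions, and no result from the literature.

The ingredients are classical. Deducing the Cauchy property from a bounded monotone quantity is familiar both for the resolvents of a single function (Jost [3]; see also [1, Section 2.2]) and for projections onto nested convex sets. The way we obtain a fixed point follows the shrinking projection method of Takahashi, Takeuchi, and Kubota [8]. In those two settings the distance $d(u,x_n)$ is monotone, but for the scheme (1) it need not be (Remark 3.3). We use instead the optimal value of the $n$th subproblem, as is customary for penalty methods [2]. Our contribution is the observation that this one quantity controls the growing parameter and the shrinking constraint together.

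## 2 Preliminaries

A Hadamard space is a complete metric space $(X,d)$ in which any two points $x,y$ are joined by a geodesic $\gamma\colon[0,1]\to X$, and every such geodesic satisfies the CAT(0) inequality

$$
d(u,\gamma(t))^2\le(1-t)d(u,x)^2+t\,d(u,y)^2-t(1-t)d(x,y)^2
$$

for $u\in X$ and $t\in[0,1]$. We need it only at the midpoint $\gamma(1/2)$. Convexity of sets and functions is understood along geodesics, and a function into $]-\infty,\infty]$ is proper if it is finite somewhere. The book [1] is a general reference.

The indicator function $i_C$ equals $0$ on $C$ and $\infty$ elsewhere. It is lower semicontinuous and convex when $C$ is closed and convex. For $\lambda>0$ and a proper lower semicontinuous convex function $f$, the resolvent $R_{\lambda f}u$ is the unique minimizer of $2\lambda f+d(u,\cdot)^2$. For a nonempty closed convex set $C$, the projection $P_Cu=R_{i_C}u$ is the point of $C$ nearest to $u$. Lemma 3.1 below includes the existence and uniqueness of these points in all the cases we need.

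Let $T\colon X\to X$ be nonexpansive, that is, $1$-Lipschitz. For $x\in X$, consider the closed set

$$
H(x)=\{z\in X\mid d(Tx,z)\le d(x,z)\}.
$$

We recall the well-known identity $\operatorname{Fix}T=\bigcap_{x\in X}H(x)$. Indeed, if $Tz=z$, then $d(Tx,z)=d(Tx,Tz)\le d(x,z)$ for all $x$, and conversely $z\in H(z)$ means $Tz=z$. So if every $H(x)$ is convex, then $\operatorname{Fix}T$ is closed and convex, and so is its intersection with the set of minimizers of a lower semicontinuous convex function.

## 3 Main result

We begin with the standard midpoint estimate; compare [1, Proposition 2.2.17].

**Lemma 3.1.** *Let $X$ be a Hadamard space, $u\in X$, and let $h\colon X\to[0,\infty]$ be proper, lower semicontinuous and convex. Put $g=h+d(u,\cdot)^2$ and $a=\inf_X g$. Then*

$$
d(x,y)^2\le 2\bigl(g(x)-a\bigr)+2\bigl(g(y)-a\bigr)
\tag{2}
$$

*for all $x,y\in X$, and $g$ has exactly one minimizer.*

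*Proof.* We have $0\le a<\infty$. If $w$ is the midpoint of $x$ and $y$, the convexity of $h$ and the CAT(0) inequality give

$$
a\le g(w)\le\tfrac12g(x)+\tfrac12g(y)-\tfrac14d(x,y)^2,
$$

which is (2). By (2), there is at most one minimizer, and any minimizing sequence is Cauchy. Its limit is a minimizer by lower semicontinuity. □

The proof needs convexity only of the half-spaces $H(x)$. We therefore state the result in the following form, which contains Theorem 1.1.

**Theorem 3.2.** *Let $X$ be a Hadamard space, let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $T\colon X\to X$ be nonexpansive. Assume that $H(x)$ is convex for every $x\in X$ and that $S=\operatorname{argmin}_Xf\cap\operatorname{Fix}T$ is nonempty. Take $0<\lambda_1\le\lambda_2\le\cdots$ with $\lambda_n\to\infty$. Then, for any $u,x_1\in X$, the scheme (1) with $f_1=f$ is well defined, and $x_n\to P_Su$.*

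*Proof.* Subtracting a constant from $f$ changes neither $S$ nor the resolvents, so we may assume $\min_X f=0$. The set $X_n=H(x_n)$ is closed and convex and contains $S$. By induction and Lemma 3.1, each $f_n$ is therefore nonnegative, lower semicontinuous, convex and zero on $S$, and for $n\ge2$ the point $x_n$ is well defined as the minimizer of

$$
g_n=2\lambda_nf_n+d(u,\cdot)^2 .
$$

For $n\ge2$, put $a_n=g_n(x_n)=\min_X g_n$. Since $0\le f\le f_n\le f_{n+1}$ and $\lambda_n\le\lambda_{n+1}$, we have $g_n\le g_{n+1}$ and

$$
2\lambda_nf(x_n)+d(u,x_n)^2\le a_n\le g_n(p)=d(u,p)^2\qquad\text{for all }p\in S.
\tag{3}
$$

Thus $\{a_n\}$ is nondecreasing and bounded, so it converges. For $m\ge n\ge2$, inequality (2) for $g_n$ gives

$$
d(x_n,x_m)^2\le2\bigl(g_n(x_m)-a_n\bigr)\le2(a_m-a_n).
\tag{4}
$$

Hence $\{x_n\}$ is Cauchy and converges to some $z\in X$.

As $g_{n+1}(x_{n+1})$ is finite, $x_{n+1}$ lies in $X_n$, that is,

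$$
d(Tx_n,x_{n+1})\le d(x_n,x_{n+1}).
$$

Letting $n\to\infty$ gives $Tz=z$. From (3) and $\lambda_n\to\infty$ we get $f(x_n)\to0$, so $f(z)=0$ by lower semicontinuity. Thus $z\in S$. Finally, (3) gives $d(u,z)\le d(u,p)$ for all $p\in S$, so $z=P_Su$. □

**Remark 3.3.** Unlike $a_n$, the distance $d(u,x_n)$ can decrease. In $\mathbb R^2$, take $f(s,t)=(s+t-2)^2/2$, $T(s,t)=(s,-t)$, $u=x_1=(0,0)$, $\lambda_2=1/4$ and $\lambda_3=2/7$. Then $X_1=\mathbb R^2$, $x_2=(1/3,1/3)$, $X_2=\{(s,t)\mid t\le0\}$ and $x_3=(4/9,0)$. So $d(u,x_3)^2=16/81<18/81=d(u,x_2)^2$.

**Remark 3.4.** Theorem 3.2 remains true for any positive sequence $\lambda_n\to\infty$, monotone or not. Indeed, (3) still holds, so $a=\sup_{n\ge2}a_n$ is finite. Given $\varepsilon>0$, fix $n\ge 2$ with $a_n>a-\varepsilon$. For all large $m$ we have $g_n\le g_m$, so (4) holds and $d(x_n,x_m)^2<2\varepsilon$. Hence $\{x_n\}$ is Cauchy, and the rest of the proof is unchanged.

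As in [6], two known results follow. Neither was used above. The first describes the resolvents of a single function.

**Corollary 3.5** (see [1, 3, 7]). *Let $f$ be a proper lower semicontinuous convex function that attains its minimum on a Hadamard space $X$, and let $0<\lambda_1\le\lambda_2\le\cdots$ tend to $\infty$. Then $R_{\lambda_nf}u\to P_{\operatorname{argmin}_Xf}\,u$ for every $u\in X$.*

*Proof.* Use Theorem 3.2 with $T$ the identity. Then $H(x)=X$ for all $x$, and $f_n=f$ for all $n$. □

The second is the Hadamard space version of the shrinking projection method of [8].

**Corollary 3.6** (Kimura [4]). *Let $X$ be a Hadamard space with convex half-spaces, and let $T\colon X\to X$ be a nonexpansive mapping with a fixed point. Given $u,x_1\in X$, put $C_1=X$, $C_{n+1}=C_n\cap H(x_n)$ and $x_{n+1}=P_{C_{n+1}}u$. Then $x_n\to P_{\operatorname{Fix}T}\,u$.*

*Proof.* Use Theorem 3.2 with $f=0$ and $\lambda_n=n$. Then $f_n=i_{C_n}$ and $R_{\lambda_nf_n}=P_{C_n}$. □
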